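\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fs}{\mathfrak{s}}

\title{Limits of Universal Approximation\\ with Certified Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every feed-forward network can be replaced by a ReLU network that computes almost the same function and on which interval analysis is almost exact. We ask whether this is also true of recurrent networks, uniformly in the length of the input. We prove that it is not, and characterize the failure for two basic families. A linear recurrence with a power-bounded matrix has interval-certified recurrent ReLU approximations if and only if all its poles on the unit circle are roots of unity. Otherwise, interval analysis of \emph{every} accurate recurrent ReLU network gives arbitrarily wide outputs on boxes of arbitrarily small total width. Multiplicative gates remove this blow-up. They do not help with products of input-dependent rotations: here a piecewise smooth network with bounded state can avoid the blow-up if and only if the rotations commute. The lower bounds hold for every size of network, even when each time step is analyzed optimally. Thus the wrapping effect of interval analysis can be a property of a function, which no choice of network removes.
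\end{abstract}

\section{Introduction}

Interval analysis is the cheapest common method of certifying a neural network, and its precision depends heavily on how the network is written. \citet{baader2020} showed that a good way of writing it always exists. For every continuous $f$ on a compact subset of $\R^m$ and every $\delta>0$, they construct a ReLU network $n$ whose interval analysis $n^\sharp$ satisfies
\begin{equation}\label{eq:cert}
[\min f(B)+\delta,\ \max f(B)-\delta]\ \subseteq\ n^\sharp(B)\ \subseteq\ [\min f(B)-\delta,\ \max f(B)+\delta]
\end{equation}
on all boxes $B$ in the domain. Taking $f$ to be a trained network, they conclude that every network has an equally accurate replacement that intervals can certify.

A recurrent network uses one set of weights for inputs of all lengths. We ask: \emph{does every recurrent network have a recurrent replacement that intervals can certify?} We say that a recurrent network \emph{$\delta$-certifies} a function $f$ of finite sequences if \eqref{eq:cert} holds on all boxes of all lengths. If $f$ is a uniform limit of continuous functions of finitely many recent inputs, a shift register followed by the network of \citet{baader2020} suffices. The question is therefore about functions whose memory does not fade.

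We answer it for the two simplest mechanisms of this kind. Inputs range over $[-1,1]^m$, and the \emph{total width} $|B|$ of a box is the sum of all its side lengths. Our lower bounds apply even to the analysis $n^\Box(B)\subseteq n^\sharp(B)$ that computes the smallest possible box after each time step (Section~\ref{sec:background}).

The first mechanism is a linear recurrence with scalar input,
\begin{equation}\label{eq:linear}
y_0=0,\qquad y_t=Ay_{t-1}+bu_t,\qquad F(u_1,\dots,u_T)=q^\top y_T .
\end{equation}
We assume throughout that the powers of $A$ are bounded and that the realization is minimal, that is, controllable and observable. The eigenvalues of $A$ are the \emph{poles} of $F$.

\begin{theorem}[Linear recurrences]\label{thm:linear}\leavevmode
\begin{enumerate}
\item[(a)] If every pole of modulus $1$ is a root of unity, then for every $\delta>0$ some recurrent ReLU network $\delta$-certifies $F$.
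\item[(b)] Otherwise, for every recurrent ReLU network $n$ and all $\epsilon,M>0$, there are a box $B$ and a sequence $v$ such that
\[
|B|\le\epsilon,\qquad F(B)\subseteq[-\epsilon,\epsilon],\qquad |F(v)|\ge M,\qquad n(v)\in n^\Box(B).
\]
\item[(c)] In both cases, for every $\delta>0$ there is a recurrent network $n$ with ReLUs and multiplications such that, on every box $B$, the endpoints of $n^\sharp(B)$ are within $\delta(1+|B|)$ of those of $F(B)$.
\end{enumerate}
\end{theorem}

In case (b), no recurrent ReLU network $\delta$-certifies $F$ for any finite $\delta$. Moreover, none $\delta$-certifies the bounded function $\min\{1,|F|\}$ for any $\delta<\frac12$, because \eqref{eq:cert} applied to $\{v\}$ and to $B$ would give $1-\delta\le n(v)\le\epsilon+\delta$. This function is itself computed by a recurrent ReLU network. Yet no such network certifies it better than the constant $\frac12$ does.

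Part (c) suggests that richer cells might always repair the failure on thin boxes. The second mechanism, in which the input selects a rotation, shows otherwise for networks with bounded state. For real skew-symmetric matrices $X_1,\dots,X_m$, let
\begin{equation}\label{eq:rot}
g(u)=e^{\sum_j u_{T,j}X_j}\cdots e^{\sum_j u_{1,j}X_j},\qquad f(u)=\min\{1,\|g(u)-I\|_F^2\}.
\end{equation}
For example, $g(u)$ may be the attitude of a rigid body computed from gyroscope readings $u$. We call a network \emph{piecewise smooth} if it is composed of ReLUs and arbitrary smooth maps, and \emph{bounded} if its set of reachable states is bounded. The network with state $g(u)$ has both properties and computes $f$ exactly.

\begin{theorem}[Products of rotations]\label{thm:rot}\leavevmode
\begin{enumerate}
\item[(a)] If the $X_j$ commute, some bounded piecewise smooth network $n$ computes $f$ and has a constant $C$ such that $n^\Box(B)$ has length at most $C|B|$ for all boxes $B$.
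\item[(b)] Otherwise, for every bounded piecewise smooth network $n$ and every $\epsilon>0$, there are a box $B$ and a sequence $v$ such that
\[
|B|\le\epsilon,\qquad f(B)\subseteq[0,\epsilon],\qquad f(v)=1,\qquad \operatorname{dist}\bigl(n(v),n^\Box(B)\bigr)\le\epsilon .
\]
In particular, no such network $\delta$-certifies $f$ for any $\delta<\frac12$.
\end{enumerate}
\end{theorem}

\paragraph{Meaning for certification}
The functions above are Lipschitz in the $l_1$ norm of the whole input sequence, with constants independent of its length. They are therefore robust on the boxes where certification fails. They are also represented exactly by small networks. More capacity, a better optimizer, or a complete verifier for each time step cannot close the gap, as long as a box is passed from one step to the next. Theorem~\ref{thm:rot}(b) covers tanh networks, GRUs and standard LSTMs of all sizes.

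\paragraph{Classical wrapping is insufficient}
Let $A$ be a rotation of the plane and $b=q=(1,0)^\top$. Interval analysis of \eqref{eq:linear}, as written, enlarges a square by the factor $\sqrt2$ per step if the angle is $\pi/4$. It enlarges it by the smaller factor $7/5$ if the poles are $(3\pm4i)/5$. This is the wrapping effect \citep{moore1966}. The first recurrence can nevertheless be rewritten so that interval analysis is exact. The second cannot be repaired by any ReLU network, since $(3+4i)/5$ is not an algebraic integer and hence not a root of unity. A proof has to handle networks that quantize, clip, keep redundant copies of the state or run a clock, and that agree with $F$ only approximately.

\paragraph{Scope}
We work in exact real arithmetic. The length of the box on which a network fails depends on the network, and we do not estimate it. Theorem~\ref{thm:linear} makes no boundedness assumption on the network. We do not know whether that assumption can be dropped from Theorem~\ref{thm:rot}(b).

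\section{Related work}

\citet{wang2022} extended the theorem of \citet{baader2020} to squashable activations, and \citet{hwang2025} proved a floating-point version. On the negative side, \citet{mirman2022} showed that interval analysis cannot be exact for simple non-invertible functions, and proved stronger limits for one hidden layer. \citet{baader2024} extended the limits on exactness to single-neuron convex relaxations. These results concern feed-forward networks, and the impossibility statements require either zero error or restricted depth. Ours allow constant error and arbitrary cells in the stated classes.

The closest work on recurrent models is by \citet{xie2026}, who study interval propagation over unbounded contexts. For nonnegative diagonal recurrences and small radii, they bound interval widths uniformly in the length. They also show that sign-indefinite recurrences can wrap, even in a contracting LSTM. Those statements analyze a given model. We fix the function and quantify over the models that approximate it.

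\paragraph{Feasibility results for the wrapping effect}
Moving coordinate systems are the classical remedy for wrapping \citep{moore1966,lohner1987}, and \citet{mazenc2011} use time-varying coordinates to build interval observers for linear systems. Our construction for Theorem~\ref{thm:linear}(c) implements this idea inside a network. \citet{kuhn1998} reduces wrapping by replacing boxes with zonotopes.

Roots of unity are familiar from \emph{linear} positive realization, where they arise through the Perron--Frobenius theorem \citep{benvenuti2004}. Theorem~\ref{thm:linear}(a) uses the usual cyclic realization from that theory. The related fact that irrational rotations obstruct polyhedral invariants of a given program appears in work on invariant synthesis \citep{fijalkow2019}. Our main contributions are parts (b) of the two theorems. We are not aware of earlier lower bounds on wrapping that range over nonlinear, approximate realizations of arbitrary dimension.

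\section{Background}\label{sec:background}

\paragraph{Recurrent networks}
Let $U=[-1,1]^m$. A \emph{word} is an element $u\in U^T$. We write $u_{\le t}$ for its prefix of length $t$ and $uv$ for concatenation. A recurrent network consists of an initial state $h_0\in\R^k$, a cell $c\colon\R^k\times\R^m\to\R^k$ and a readout $d\colon\R^k\to\R$. We write $h\cdot u$ for the state reached from $h$ by applying $c$ with inputs $u_1,\dots,u_T$. The network computes $n(u)=d(h_0\cdot u)$.

In a \emph{recurrent ReLU network}, $c$ and $d$ are feed-forward ReLU networks of any size, with skip connections allowed. In a \emph{piecewise smooth network}, they are finite feed-forward circuits of ReLUs and $C^\infty$ maps between Euclidean spaces. The network is \emph{bounded} if the set of all states $h_0\cdot u$ is bounded. A standard LSTM is bounded because its gates have bounded arguments, so its forget gates stay away from $1$.

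\paragraph{Interval analysis}
A box of length $T$ is a product $B=B_1\times\dots\times B_T$ of closed, possibly degenerate boxes $B_t\subseteq U$. The interval $n^\sharp(B)$ is obtained by evaluating the unrolled network in interval arithmetic. Let $\operatorname{box}(S)$ be the smallest box containing $S$. For a state $h$, put
\[
H_0=\{h\},\qquad H_t=\operatorname{box}\bigl(c(H_{t-1}\times B_t)\bigr),\qquad H(h,B)=H_T ,
\]
and let $n^\Box(B)=d(H(h_0,B))$. By induction, any sound analysis that represents the state between time steps by a box returns a superset of $n^\Box(B)$. In particular $n^\Box(B)\subseteq n^\sharp(B)$. For fixed $B$, the box $H(h,B)$ depends continuously on $h$.

Absolute values and inequalities of real vectors are coordinatewise. Balls and discs are Euclidean and centered at $0$. For matrices, $\|\cdot\|$ is the operator norm.

\section{Proving That Wrapping Is Unavoidable}\label{sec:proof}

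We prove parts (b) of both theorems here. Appendix~\ref{app} contains the proofs of two auxiliary lemmas and the constructions for the remaining parts.

The plan is to find actual input sequences, far outside $B$ in their effect on the target function, whose states the analysis cannot exclude. There are three steps. (i) To first order, the effects of such sequences form a polyhedron that grows with time. (ii) A dimension argument shows that, at suitable times, the possible facet normals of this polyhedron are determined by a bounded stretch of the recent past. (iii) The rotation prevents these normals from staying aligned with any one direction, so the polyhedron grows without bound in all directions.

\begin{definition}[ghost]
A word $v$ of the same length as $B$ is a \emph{ghost of $B$ from $h$} if $h\cdot v\in H(h,B)$.
\end{definition}

Every element of $B$ is a ghost, and a ghost $v$ from $h_0$ satisfies $n(v)\in n^\Box(B)$. Ghosts can be concatenated, because $H_t$ is monotone in $H_{t-1}$: if $v$ is a ghost of $B$ from $h$ and $v'$ is a ghost of $B'$ from $h\cdot v$, then $vv'$ is a ghost of $B\times B'$ from $h$. In particular, we may append any word to a ghost if we append it to the box as a degenerate factor. We call this appending a \emph{common word}.

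\begin{definition}[linear model]\label{def:model}
A \emph{linear model} of length $L$ is a sequence of pairs $(J_t,K_t)\in\R^{k\times k}\times\R^{k\times m}$, $1\le t\le L$. It defines linear maps $E_t\colon\R^{mt}\to\R^k$, vectors $w_t\in\R^k$ and polyhedra $D_t\subseteq\R^{mt}$ by $E_0=0$, $D_0=\R^0$ and
\begin{align*}
E_t(x,x')&=J_tE_{t-1}x+K_tx',\\
w_{t,i}&=\max\{E_{t,i}(x,x') : x\in D_{t-1},\ \|x'\|_\infty\le2^{-t}\},\\
D_t&=\{x\in\R^{mt}:|E_tx|\le w_t\},
\end{align*}
where $E_{t,i}$ is the $i$-th row of $E_t$.
\end{definition}

The maxima exist because $E_{t-1}(D_{t-1})$ is compact. Each $D_t$ is symmetric, and
\begin{equation}\label{eq:nested}
D_t\supseteq D_{t-1}\times[-2^{-t},2^{-t}]^m .
\end{equation}
Hence $w_{t,i}=0$ only if $E_{t,i}=0$. We will also use the following observation.
\begin{itemize}
\item[$(*)$] If the image of $D_L$ under a linear map contains the ball of radius $3\Lambda$, then the image of some bounded set $S\subseteq\frac12D_L$ contains the ball of radius $\Lambda$.
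\end{itemize}
Indeed, take a polytope between the balls of radii $2\Lambda$ and $3\Lambda$, lift its vertices to $D_L$, and halve their convex hull.

For $u\in U^L$ and $s>0$ let $B(u,s)=\prod_{t=1}^L\bigl(u_t+s2^{-t}[-1,1]^m\bigr)$. Its total width is at most $2ms$, whatever $L$ is. The next lemma turns points of $D_L$ into ghosts of this box.

\begin{lemma}[linearization]\label{lem:lin}
For every linear model of length $L$ and every bounded $S\subseteq\frac12D_L$ there is $C\ge1$ with the following property. Suppose $h,u,s$ satisfy $u+s[-C,C]^{mL}\subseteq U^L$ and
\begin{equation}\label{eq:lin}
\bigl|h\cdot(u_{\le t}+sx)-h\cdot u_{\le t}-sE_tx\bigr|\le\frac{s\,w_t}{4L}
\qquad\text{for all }t\le L,\ x\in[-C,C]^{mt}.
\end{equation}
Then $u+sx$ is a ghost of $B(u,s)$ from $h$ for every $x\in S$.
\end{lemma}

\begin{definition}[normals]
Let $\mathcal Z$ be a Euclidean space and $V\subseteq\R^k\times\mathcal Z$ a linear subspace. For $I\subseteq\{1,\dots,k\}$ put
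\[
V_I=\{z\in\mathcal Z:(e,z)\in V\text{ for some $e$ with $e_i=0$ for all $i\in I$}\}.
\]
Let $\cN(V)$ be the set of unit normals of those $V_I$ that are hyperplanes of $\mathcal Z$. This set is symmetric and has at most $2^{k+1}$ elements.
\end{definition}

\begin{lemma}[overshoot]\label{lem:over}
Suppose $G=\{z:(e,z)\in V\text{ for some }|e|\le w\}$ contains the ball of radius $r>0$. Let $\kappa>1$, and let $\varphi$ be a unit vector with $\langle\varphi,\nu\rangle\le1/\kappa$ for all $\nu\in\cN(V)$. Then $\kappa r\varphi\in G$.
\end{lemma}

\subsection{ReLU networks}

Let $m=1$ and let $\lambda\in\CC$ have modulus $1$ without being a root of unity. For $x\in\R^t$ put $Z(x)=\sum_{j=1}^t\lambda^{-j}x_j\in\CC\cong\R^2$. If $x$ has length $a$, then $Z(xx')=Z(x)+\lambda^{-a}Z(x')$. For a linear model $\tau$ of length $t$ define
\[
V(\tau)=\{(E_tx,Z(x)):x\in\R^t\},\qquad G(\tau)=Z(D_t).
\]
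Thus $G(\tau)$ is the set in Lemma~\ref{lem:over} for $V(\tau)$ and $w_t$. A \emph{factor} of a sequence is a nonempty finite block of consecutive terms. We regard a factor of a linear model as a linear model in its own right.

\begin{lemma}[growth]\label{lem:growth}
Let $\Sigma$ be a finite set of pairs $(J,K)$ and let $\Lambda>0$. There is $L$ such that every element of $\Sigma^L$ has a factor $\tau$ for which $G(\tau)$ contains the disc of radius $\Lambda$.
\end{lemma}

\begin{proof}
Otherwise K\"onig's lemma gives an infinite sequence over $\Sigma$ with no such factor. Its orbit closure under the shift contains a uniformly recurrent sequence $\sigma$, meaning that every factor of $\sigma$ recurs with bounded gaps \citep[Chapter~1]{furstenberg1981}. This sequence has no such factor either. Let $G_t=G(\sigma_{\le t})$. By \eqref{eq:nested} these sets increase with $t$, and $G_2$ contains a disc of positive radius because $\lambda\notin\R$.

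Choose a factor $\tau$ of $\sigma$ for which $\dim V(\tau)$ is maximal. This is possible because all these dimensions are at most $k+2$. Suppose $\tau$ occurs at positions $a+1,\dots,t$. Restricting to vectors $x$ that vanish in the first $a$ positions gives
\[
V(\sigma_{\le t})\supseteq\{(e,\lambda^{-a}z):(e,z)\in V(\tau)\}.
\]
By maximality, equality holds. Hence $\cN(V(\sigma_{\le t}))=\lambda^{-a}\cN(V(\tau))$.

Choose $W$ so that every window of $W$ consecutive positions contains more than $2^{k+1}$ occurrences of $\tau$. Put
\[
\eta=\min_{1\le j\le W}|\lambda^j-1|>0,\qquad \kappa=(1-\eta^2/8)^{-1}>1 .
\]
Suppose $G_p$ contains the disc of radius $r>0$, and let $\varphi$ be any unit vector. Consider the occurrences of $\tau$ within positions $p+1,\dots,p+W$. The corresponding points $\lambda^a\varphi$ are pairwise at least $\eta$ apart. Each element of $\cN(V(\tau))$ is therefore at distance less than $\eta/2$ from at most one of them. So for some occurrence, ending at $t$ say, $\varphi$ has distance at least $\eta/2$ from every $\nu\in\cN(V(\sigma_{\le t}))$. This means $\langle\varphi,\nu\rangle\le1/\kappa$, and Lemma~\ref{lem:over} gives $\kappa r\varphi\in G_t\subseteq G_{p+W}$.

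Thus $G_{p+W}$ contains the disc of radius $\kappa r$. Iterating, some $G_t$ contains the disc of radius $\Lambda$. This contradicts the choice of $\sigma$.
\end{proof}

The important feature of the next lemma is that $s_0$ does not depend on the state.

\begin{lemma}\label{lem:relu}
For every ReLU cell and every $\Lambda>0$ there is $s_0>0$ such that the following holds. For all $h\in\R^k$, $0<s\le s_0$ and unit $\varphi\in\CC$, there are a box $B$ with center $u$ and $|B|\le2s$, and a ghost $v$ of $B$ from $h$, with $Z(v)-Z(u)=s\Lambda\varphi$.
\end{lemma}

\begin{proof}
Suppose the cell has $N$ ReLUs. An activation pattern records which of them have positive input. On the points with a given pattern, the cell agrees with an affine map. Let $\Sigma$ be the finite set of linear parts $(J,K)$ of these maps, and take $L$ from Lemma~\ref{lem:growth} for the radius $3\Lambda$.

There are finitely many models $\tau$ over $\Sigma$ of length at most $L$ for which $G(\tau)$ contains the disc of radius $3\Lambda$. For each, choose a set $S_\tau$ by $(*)$. Let $C$ be the largest of the corresponding constants in Lemma~\ref{lem:lin}.

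Fix $h$. The sequence of activation patterns met from $h$ partitions $U^L$ into at most $2^{NL}$ sets. Each is convex, since the input of a ReLU is affine in the word once the signs at all earlier ReLUs are fixed. One of the sets has volume at least $2^{L-NL}$. The volume of a convex body is at most its inradius times its surface area, and here the surface area is at most that of $U^L$. So this set contains a cube $\bar u+[-\rho,\rho]^L$, where $\rho>0$ depends only on $N$ and $L$. Put $s_0=\rho/C$.

The patterns on this cube give an element of $\Sigma^L$. It has a factor $\tau$ as above, at positions $a+1,\dots,t$ say. Let $u'=(\bar u_{a+1},\dots,\bar u_t)$. For the model $\tau$, the state $h\cdot\bar u_{\le a}$ and the word $u'$, the left side of \eqref{eq:lin} is zero. Choose $x\in S_\tau$ with $Z(x)=\lambda^a\Lambda\varphi$. Then $B=\{\bar u_{\le a}\}\times B(u',s)$ and $v=\bar u_{\le a}(u'+sx)$ have the required properties by Lemma~\ref{lem:lin}.
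\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(b)]
Let $A$ be an $r\times r$ matrix, and let $\lambda$ be a pole of modulus $1$ that is not a root of unity. Take a complex row vector $\xi\neq0$ with $\xi A=\lambda\xi$. Controllability gives $\xi b\ne0$, so we normalize $\xi b=1$. The state $y(u)$ of \eqref{eq:linear} after a word $u$ of length $T$ then satisfies $\xi y(u)=\lambda^TZ(u)$. By observability, $\xi=\sum_{j<r}\alpha_jq^\top A^j$ for some $\alpha_j\in\CC$. Put
\[
\beta=\sup_j|q^\top A^jb|,\qquad \gamma=\frac{\epsilon}{2(1+\beta)},\qquad M'=M\sum_{j<r}|\alpha_j|,\qquad\Lambda=\frac{M'}{\gamma}.
\]

Take $s_0$ from Lemma~\ref{lem:relu} and an integer $N$ with $s=\gamma/N\le s_0$. Starting at $h_0$, apply the lemma $N$ times. Each time, use the state reached by the ghost built so far and the direction $\varphi=\lambda^a$, where $a$ is the current length. Concatenation gives a box $B$ with center $u$ and a ghost $v$ from $h_0$ such that
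\[
|B|\le2\gamma\le\epsilon,\qquad Z(v)-Z(u)=Ns\Lambda=M'.
\]
Appending a common word preserves both statements.

We append a common word that makes $y(u)=0$. To see that one exists, note that $A$ is nonexpansive in the norm $\sup_{j\ge0}\|A^jy\|$. By controllability, $r$ inputs from $U$ can take $y$ to $A^ry+y'$ for any $y'$ in a fixed neighborhood of $0$. So every $r$ steps we can either reach $0$ or lower the norm by a fixed amount.

Now $|\xi y(v)|=M'$, so $|q^\top A^jy(v)|\ge M$ for some $j<r$. Append $j$ common zeros. Then $|F(v)|\ge M$ and $F(u)=0$, and hence $|F|\le\beta|B|\le\epsilon$ on $B$. Finally $n(v)\in n^\Box(B)$, because $v$ is a ghost.
\end{proof}

\subsection{Piecewise smooth networks}

A smooth cell has infinitely many linearizations, and Theorem~\ref{thm:linear}(c) uses them to keep the normals fixed. When the rotations do not commute, we show that fixed normals would produce a Lie subalgebra that cannot exist.

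Let $\fg$ be the Lie algebra generated by the $X_j$, with the Frobenius inner product. The map $g$ takes values in the connected Lie group with this Lie algebra, and conjugation by $g(u)$ is an isometry of $\fg$. \emph{Until the proof of Theorem~\ref{thm:rot}(b), we assume that $\fg$ is nonzero and has trivial center.}

Let $U^\circ$ be the interior of $U$. Let $u^-$ be the word $u$ reversed and negated, so that $g(u^-)=g(u)^{-1}$. For $u\in U^t$ define $Z_u\colon\R^{mt}\to\fg$ by $Z_u(x)=g(u)^{-1}\,\mathrm{d}g_u(x)$. From $g(uv)=g(v)g(u)$ we obtain
\begin{equation}\label{eq:cocycle}
Z_{uv}(x,x')=Z_u(x)+g(u)^{-1}Z_v(x')\,g(u).
\end{equation}

The map $Z_u$ is onto for some word $u$ over $U^\circ$. Indeed, the span of the matrices $g(v)^{-1}X_jg(v)$, over all $j$ and all words $v$ over $U^\circ$, contains the $X_j$ and is invariant under brackets with them. Hence it equals $\fg$, and finitely many words $v^1,\dots,v^p$ suffice to span it. For $u=v^1\,0\,(v^1)^-\cdots v^p\,0\,(v^p)^-$, differentiation at the letters $0$ produces all the spanning matrices.

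Fix a bounded piecewise smooth network. The closure of its set of reachable states is compact and invariant under all inputs. By Zorn's lemma it contains a minimal nonempty closed invariant set $\Omega$. By minimality and continuity, any state in $\Omega$ can be steered into any nonempty relatively open subset of $\Omega$ by a word over $U^\circ$.

\begin{definition}[regular point]
A point $(h,u)\in\Omega\times(U^\circ)^L$ is \emph{regular} if the following are constant on one of its neighborhoods in $\Omega\times(U^\circ)^L$:
\begin{enumerate}
\item[(i)] the sign, in $\{-,0,+\}$, of the input of each ReLU in the $L$ unrolled cells;
\item[(ii)] for all $t\le L$ and $I\subseteq\{1,\dots,k\}$, the ranks of $E_{t,I}$ and of $(E_{t,I},Z_{u_{\le t}})$. Here $E_t$ is the derivative of $h\cdot u_{\le t}$ with respect to $u_{\le t}$, and $E_{t,I}$ consists of its rows in $I$.
\end{enumerate}
At a regular point we put $V(h,u)=\{(E_Lx,Z_u(x)):x\in\R^{mL}\}$.
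\end{definition}

Where (i) holds, each ReLU can be replaced locally by the identity or by zero. Thus $E_t$ exists, is continuous in $(h,u)$, and comes from a linear model by the chain rule. The sign of a continuous function is locally constant on a dense open set, and so is the rank of a continuous matrix function. Regular points are therefore open and dense. Prefixes of regular points are regular. Near a regular point, each space $V(h,u)_I=Z_u(\ker E_{L,I})$ has constant dimension and varies continuously.

Fix a regular point $(h^*,u^*)$ for which $\dim V(h^*,u^*)$ is maximal among regular points of all positive lengths. Let $\ell$ be the length of $u^*$.

\begin{lemma}[moving normals]\label{lem:move}
There are $\kappa>1$ and an open neighborhood $O^*$ of $h^*$ in $\Omega$ with the following property. For every unit $\varphi\in\fg$ there is $u\in(U^\circ)^\ell$ such that, for all $h\in O^*$, the point $(h,u)$ is regular, $\dim V(h,u)$ is maximal, and $\langle\varphi,\nu\rangle<1/\kappa$ for all $\nu\in\cN(V(h,u))$.
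\end{lemma}

\begin{proof}
Work in an open product neighborhood of $(h^*,u^*)$ on which the signs and ranks above are constant. Fix $\varphi$. We claim that $\varphi\notin\cN(V(h^*,u))$ for some $u$ in this neighborhood.

Otherwise the finitely many relatively closed sets $\{u:V(h^*,u)_I=\varphi^\perp\}$ cover an open set, so one of them has nonempty interior. On that interior, $u\mapsto(h^*\cdot u)_I$ is smooth and has constant rank. Its fibers are submanifolds with tangent spaces $\ker E_{\ell,I}$. The restriction of $g$ to a fiber has constant rank $\dim\fg-1$. Its image is therefore locally a hypersurface whose tangent space at each point $g$ is $g\,\varphi^\perp$.

The left-invariant vector fields given by elements of $\varphi^\perp$ are tangent to this hypersurface, and hence so are their brackets. Thus $\varphi^\perp$ is a subalgebra. For $Y,Y'\in\varphi^\perp$, invariance of the inner product gives
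\[
\langle[\varphi,Y],Y'\rangle=\langle\varphi,[Y,Y']\rangle=0,\qquad\langle[\varphi,Y],\varphi\rangle=0 .
\]
So $\varphi$ is central, a contradiction. This proves the claim.

For the word $u$ just found, continuity bounds $\langle\varphi',\nu\rangle$ away from $1$ for all unit $\varphi'$ near $\varphi$, all $h$ near $h^*$ and all $\nu\in\cN(V(h,u))$. Cover the unit sphere by finitely many such neighborhoods of directions, and intersect the corresponding neighborhoods of $h^*$.
\end{proof}

\begin{lemma}\label{lem:smooth}
For every $\Lambda>0$ there are a nonempty open set $O\subseteq\Omega$, a word $u$ and constants $s_0,C'>0$ such that the following holds. For all $h\in O$, $0<s\le s_0$ and $Y\in\fg$ with $\|Y\|_F\le\Lambda$, there is a ghost $v$ of $B(u,s)$ from $h$ with
\[
\|g(u)^{-1}g(v)-e^{sY}\|\le C's^2 .
\]
\end{lemma}

\begin{proof}
Choose a word $u^0$ over $U^\circ$ with $Z_{u^0}$ onto. There is $r_0>0$ such that $Z_{u'}\bigl(\prod_t[-2^{-t},2^{-t}]^m\bigr)$ contains the ball of radius $r_0$ for all $u'$ near $u^0$. Take $\kappa$ and $O^*$ from Lemma~\ref{lem:move}. Choose unit vectors $\varphi_1,\dots,\varphi_N$ such that the convex hull of the $\kappa\varphi_i$ contains the ball of radius $\sqrt\kappa$. Choose an integer $R$ with $r_0\kappa^{R/2}\ge3\Lambda$.

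We build a word to be read from $h^*$. It begins with $u^0$ and continues in $R$ rounds. In each round, do the following for $i=1,\dots,N$. First append letters from $U^\circ$ that steer the state into $O^*$, and let $p$ be the word obtained so far. Then append the word $u'$ given by Lemma~\ref{lem:move} for the direction $g(p)\varphi_ig(p)^{-1}$. Call $u'$ a \emph{marked block} for $i$. With $h=h^*$, every marked block satisfies
\begin{equation}\label{eq:marked}
\begin{gathered}
(h\cdot p,u')\text{ is regular},\qquad\dim V(h\cdot p,u')\text{ is maximal},\\
\langle g(p)\varphi_ig(p)^{-1},\nu\rangle<1/\kappa\quad\text{for all }\nu\in\cN(V(h\cdot p,u')).
\end{gathered}
\end{equation}
These are open conditions on the initial state and the whole word. So a small perturbation gives a regular point $(\tilde h,u)$, of length $L$ say, that still satisfies all of them and whose initial segment still has the property defining $r_0$.

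Take the linear model at $(\tilde h,u)$ and put $G_t=Z_{u_{\le t}}(D_t)$. By \eqref{eq:nested} and \eqref{eq:cocycle}, these convex sets increase with $t$, and they contain the ball of radius $r_0$ after the initial segment. Suppose $u_{\le t}=pu'$ ends in a marked block for $i$. Varying only that block gives
\[
V(\tilde h,u_{\le t})\supseteq\{(e,\,g(p)^{-1}z\,g(p)):(e,z)\in V(\tilde h\cdot p,u')\}.
\]
By maximality, equality holds. By \eqref{eq:marked} and Lemma~\ref{lem:over}, if $G_t$ contains the ball of radius $r$, it also contains $\kappa r\varphi_i$. Each round therefore multiplies the radius of a contained ball by $\sqrt\kappa$. Hence $G_L$ contains the ball of radius $3\Lambda$.

Choose $S$ by $(*)$ and $C$ by Lemma~\ref{lem:lin}. We check \eqref{eq:lin} for this fixed model, all $h$ in a small neighborhood $O$ of $\tilde h$ in $\Omega$, and all small $s$. In a row with $w_{t,i}>0$, it follows from continuity of the derivative. In a row with $w_{t,i}=0$, the derivative $E_{t,i}$ vanishes at $(\tilde h,u)$. By regularity it vanishes on a neighborhood, so the left side of \eqref{eq:lin} is zero.

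Given $Y$, choose $x\in S$ with $Z_u(x)=Y$. Then $v=u+sx$ is a ghost by Lemma~\ref{lem:lin}. The estimate follows from Taylor's theorem, since $S$ is bounded.
\end{proof}

\begin{lemma}\label{lem:acc}
For every $h\in\Omega$ and $\gamma>0$ there are a box $B$ with center $\bar u$ and $|B|\le2m\gamma$, and a ghost $\bar v$ of $B$ from $h$, such that $\|g(\bar u)^{-1}g(\bar v)-I\|\ge\frac95$.
\end{lemma}

\begin{proof}
By scaling a nonzero element of $\fg$, choose $Y_0\in\fg$ such that $e^{Y_0}$ has the eigenvalue $-1$. Apply Lemma~\ref{lem:smooth} with $\Lambda=\|Y_0\|_F/\gamma$, and let $s=\gamma/N\le s_0$ for a large integer $N$.

Start with empty words $\bar u,\bar v$, and write $\Delta=g(\bar u)^{-1}g(\bar v)$. Repeat the following $N$ times. Append a common word that steers $h\cdot\bar v$ into $O$; this does not change $\Delta$. Then append $B(u,s)$ to the box, and append to $\bar v$ the ghost $v$ given by Lemma~\ref{lem:smooth} for $Y=g(\bar u)Y_0g(\bar u)^{-1}/\gamma$. The new value of $\Delta$ is
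\[
g(\bar u)^{-1}\bigl[g(u)^{-1}g(v)\bigr]g(\bar u)\,\Delta ,
\]
which is within $C's^2$ of $e^{Y_0/N}\Delta$. All factors are orthogonal, so the errors add. At the end $\|\Delta-e^{Y_0}\|\le C'\gamma^2/N$, and the total width is at most $2msN=2m\gamma$. Since $\|e^{Y_0}-I\|=2$, a large $N$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rot}(b)]
We now allow $\fg$ to have a center. The orthogonal complement $\fs$ of the center is an ideal with trivial center, and it is nonzero because the $X_j$ do not commute. The operators $[X_j,\cdot\,]$ on $\fs$ are skew-symmetric and generate a Lie algebra isomorphic to $\fs$. For these generators, the product \eqref{eq:rot} is conjugation by $g(u)$. Conjugation by an orthogonal matrix $\Delta$ differs from the identity by at most $2\|\Delta-I\|$.

Fix $h\in\Omega$ and $0<\gamma\le\frac1{10}$. Lemma~\ref{lem:acc}, applied to the generators $[X_j,\cdot\,]$, gives a box $B'$ with center $\bar u$ and a ghost $\bar v$ of $B'$ from $h$ such that
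\[
|B'|\le2m\gamma,\qquad\|g(\bar u)^{-1}g(\bar v)-I\|\ge\tfrac9{10}.
\]

It remains to start from $h_0$. Choose words $p^i$ with $h_0\cdot p^i\to h$. By compactness of the orthogonal group, we may pass to a subsequence with $\|g(p^i)-g(p^1)\|\le\gamma$ for all $i$. Using the fixed suffix $p'=(p^1\bar u)^-$, put
\[
B^i=\{p^i\}\times B'\times\{p'\},\qquad v^i=p^i\,\bar v\,p' .
\]
At the center of $B^i$, the value of $g$ is $g(p^1)^{-1}g(p^i)$. Hence $\|g-I\|\le\gamma+2m\gamma\max_j\|X_j\|$ on $B^i$. For small $\gamma$ this gives $|B^i|\le\epsilon$ and $f(B^i)\subseteq[0,\epsilon]$.

The matrix $g(v^i)$ is within $\gamma$ of an orthogonal conjugate of $g(\bar u)^{-1}g(\bar v)$, so $\|g(v^i)-I\|\ge\frac45$. For a rotation $g$, the nonzero singular values of $g-I$ occur in pairs. Thus $\|g(v^i)-I\|_F^2\ge\frac{32}{25}$ and $f(v^i)=1$.

Finally, $\bar vp'$ is a ghost of $B'\times\{p'\}$ from $h$, and neither depends on $i$. Continuity in the initial state gives $\operatorname{dist}(n(v^i),n^\Box(B^i))\to0$. Take $i$ large.
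\end{proof}

\section{Conclusion}

We showed that interval-certified universal approximation does not extend to recurrent networks, even for bounded Lipschitz functions that small networks compute exactly. For linear recurrences and ReLU cells, the obstruction is exactly a pole on the unit circle that is not a root of unity, and multiplication removes it on thin boxes. For products of rotations and bounded piecewise smooth networks, the obstruction on thin boxes is exactly noncommutativity. Within these classes, certifying such functions at all lengths requires an analysis that carries more than a box from one step to the next.

\appendix

\section{Proofs of the Auxiliary Lemmas and Constructions}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
For each $t$ and $i$, choose $x^{t,i}\in D_{t-1}\times[-2^{-t},2^{-t}]^m$ attaining $w_{t,i}$. Let $C\ge1$ bound the $l_\infty$ norms of these vectors and of all elements of $S$. Put $\theta_t=1-\frac{t}{2L}$, and let $H_t$ be the boxes computed from $h$ on $B(u,s)$. We show by induction that
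\[
h\cdot(u_{\le t}+sx)\in H_t\qquad\text{for all }x\in\theta_tD_t\cap[-C,C]^{mt}.
\]
The case $t=0$ is trivial, and the case $t=L$ proves the lemma.

Assume the statement for $t-1$, and consider the two words $u_{\le t}\pm s\theta_{t-1}x^{t,i}$. Their prefixes of length $t-1$ lead into $H_{t-1}$, and their last letters lie in the $t$-th factor of $B(u,s)$. So both words lead into $H_t$. By \eqref{eq:lin}, the $i$-th side of $H_t$ contains the interval with center $(h\cdot u_{\le t})_i$ and radius
\[
s\Bigl(\theta_{t-1}-\frac1{4L}\Bigr)w_{t,i}=s\Bigl(\theta_t+\frac1{4L}\Bigr)w_{t,i}.
\]
For $x\in\theta_tD_t\cap[-C,C]^{mt}$, inequality \eqref{eq:lin} places the $i$-th coordinate of $h\cdot(u_{\le t}+sx)$ in this interval. This holds for every $i$, and $H_t$ is a box.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:over}]
The set $G$ is the projection of the polyhedron $P=\{(e,z)\in V:|e|\le w\}$. It is a full-dimensional polyhedron, so it is described by its facet inequalities, if there are any.

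The preimage in $P$ of a facet of $G$ is a face of $P$. The affine hull of this face is obtained by turning some of the inequalities $\pm e_i\le w_i$ into equations. It is thus a translate of $\{(e,z)\in V:e_i=0\text{ for }i\in I\}$ for some $I$. After projection, the affine hull of the facet is a translate of $V_I$. So each facet inequality has the form $\langle\nu,z\rangle\le\beta$ with $\nu\in\cN(V)$. Here $\beta\ge r$, because $G$ contains the ball of radius $r$. The point $\kappa r\varphi$ satisfies all these inequalities.
\end{proof}

For the next two proofs, write $F(u)=\sum_ta_{T-t}u_t$ with $a_j=q^\top A^jb$. As the powers of $A$ are bounded, $A$ is similar to the direct sum of an orthogonal matrix $Q$ and a matrix of spectral radius less than $1$. Hence there is a sequence $\pi_j=q_1^\top Q^jb_1$ with $\sum_j|a_j-\pi_j|<\infty$. Choose $N\ge1$ with $\sum_{j\ge N}|a_j-\pi_j|\le\delta$. Let $\tilde F$ be obtained from $F$ by replacing $a_j$ with $\pi_j$ for $j\ge N$. Then $|\tilde F-F|\le\delta$ on all words.

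\begin{proof}[Proof of Theorem~\ref{thm:linear}(a)]
The sequence $\pi_j$ has some period $P\geq1$. Use registers $h^{(0)},\dots,h^{(N+P-1)}$, initially zero, with the simultaneous updates
\[
h^{(0)}\leftarrow u_t,\qquad h^{(N)}\leftarrow h^{(N-1)}+h^{(N+P-1)},\qquad h^{(j)}\leftarrow h^{(j-1)}\quad(j\ne0,N).
\]
The readout is $\sum_{j<N}a_jh^{(j)}+\sum_{j=N}^{N+P-1}\pi_jh^{(j)}$. An input of age $j$ lies in register $j$ if $j<N$, and in register $N+((j-N)\bmod P)$ otherwise. So the network computes $\tilde F$. Each input occurs once in the unrolled expression, so $n^\sharp(B)=\tilde F(B)$. This implies \eqref{eq:cert} for $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(c)]
Handle inputs of age less than $N$ by a shift register, as above. The value leaving it at time $t$ is $\tilde u_t=u_{t-N}$, taken to be $0$ for $t\le N$. Store the vectors $\alpha_t=Q^{-t}q_1$ and $\beta_t=Q^{N-t}b_1$ in the state. They obey linear recurrences that do not involve the input, so interval analysis represents them as points. The remaining part of $\tilde F$ is $\sum_t\langle\alpha_T,\beta_t\rangle\tilde u_t$.

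Take a periodic triangulation of the space containing the $\alpha_t$, with simplices of diameter at most $\delta/(1+\|b_1\|)$. Let $\zeta_i$ be the finitely many vertices of simplices meeting the sphere of radius $\|q_1\|$. Their nodal basis functions $\mu_i$ are continuous and piecewise linear with finitely many pieces, and hence are computed by ReLU networks \citep{arora2018}. On this sphere,
\[
\mu_i\ge0,\qquad\sum_i\mu_i(\alpha)=1,\qquad\sum_i\mu_i(\alpha)\zeta_i=\alpha .
\]
Introduce registers, initially zero, with updates $\hat h^{(i)}\leftarrow\hat h^{(i)}+\langle\zeta_i,\beta_t\rangle\tilde u_t$. Add $\sum_i\mu_i(\alpha_T)\hat h^{(i)}$ to the readout. The network computes $\tilde F$.

In the interval analysis, every product has a point as one factor. So $n^\sharp(B)$ has the same center as $\tilde F(B)$. The radius of $\tilde u_t$ contributes to the radius of $n^\sharp(B)$ with coefficient
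\[
\sum_i\mu_i(\alpha_T)\,|\langle\zeta_i,\beta_t\rangle|\ \le\ |\langle\alpha_T,\beta_t\rangle|+\delta ,
\]
whereas its coefficient in the radius of $\tilde F(B)$ is $|\langle\alpha_T,\beta_t\rangle|$. Hence $n^\sharp(B)$ contains $\tilde F(B)$ and exceeds it by at most $\delta|B|$ on each side. Together with $|\tilde F-F|\le\delta$, this proves the claim.
\end{proof}

\begin{lemma}[unwrapping an arc]\label{lem:arc}
There is a smooth map $\Pi\colon\R^2\to\R^2$ such that $\Pi(\operatorname{box}(\Gamma))\subseteq\Gamma$ for all sufficiently short closed arcs $\Gamma$ of the unit circle, including points.
\end{lemma}

\begin{proof}
On a thin annulus around the circle, define
\begin{align*}
\Pi_1(x,y)&=\bigl(x,\operatorname{sgn}(y)\sqrt{1-x^2}\bigr)&&\text{for }|y|>\tfrac13,\\
\Pi_2(x,y)&=\bigl(\operatorname{sgn}(x)\sqrt{1-y^2},y\bigr)&&\text{for }|x|>\tfrac13 .
\end{align*}
Take a smooth function $\chi$ on the annulus with values in $[0,1]$, equal to $0$ where $|y|\le\frac12$ and to $1$ where $|x|\le\frac12$. Let $\Pi$ be the radial projection of $\chi\Pi_1+(1-\chi)\Pi_2$ onto the circle. Extend it smoothly to $\R^2$ by a cutoff that leaves it unchanged on a thinner annulus.

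Let $\Gamma$ be short and $(x,y)\in\operatorname{box}(\Gamma)$. If $\chi(x,y)>0$, then $|y|>\frac12$, so $\Gamma$ lies on the same side of the horizontal axis as $(x,y)$. It contains a point with first coordinate $x$, and this point is $\Pi_1(x,y)$. Likewise $\Pi_2(x,y)\in\Gamma$ if $\chi(x,y)<1$. Finally, the radial projection of a convex combination of points of a short arc lies on that arc.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rot}(a)]
Commuting skew-symmetric matrices are simultaneously block diagonal in an orthonormal basis. So $g(u)$ is the direct sum of an identity block and planar rotations by angles $\sum_t\omega_i(u_t)$, where the $\omega_i$ are linear. Represent the $i$-th rotation by a point $z_i$ of the unit circle in $\CC$, initially $1$, with update $z_i\leftarrow e^{\mathrm{i}\omega_i(u_t)}\Pi(z_i)$. Use the readout $\min\{1,\,2\sum_i|\Pi(z_i)-1|^2\}$. As $\Pi$ fixes the circle, this network is bounded and computes $f$.

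Suppose $|B|$ is below a small constant. The values of $z_i$ reachable at time $t$ form an arc $\Gamma_{i,t}$ of length $O(|B|)$. By Lemma~\ref{lem:arc} and induction, $H_t=\prod_i\operatorname{box}(\Gamma_{i,t})$. Applying the lemma once more in the readout shows that $n^\Box(B)$ has length $O(|B|)$. For larger $|B|$, the same bound follows from $n^\Box(B)\subseteq[0,1]$.
\end{proof}

\end{document}
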